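# Limits of Block Quantizers for Distributed Detection under Secrecy Constraints: A Cycloid Law for a Small Noise Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small the Kullback-Leibler (KL) divergence at an eavesdropper (Eve) can be made before the fusion center (FC) of a detection network becomes blind. A fixed number of independent sensors each send $n$ bits over binary symmetric channels, with transition probabilities $\rho_{fc}<\rho_e<1/2$ to the FC and to Eve. We allow arbitrary keyless randomized block quantizers and limit Eve's total divergence to $e^{-nE}$. For every such channel pair, we give an explicit value of $E$ above which the FC asymptotically does no better than guessing. This value is exact when $\rho_{fc}=0$. As $\rho_e-\rho_{fc}\to0$ with $\rho_e$ bounded away from $1/2$, we determine the critical exponent to within a factor $1+o(1)$. It is described by an arc of a cycloid. For fixed $\rho_e$, it is asymptotically at least $\pi^2/2$ times the zero-rate secrecy exponent of random binning with uniform codewords.

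**Index Terms.** Distributed Detection, Eavesdroppers, Kullback-Leibler Divergence, Secrecy Exponent, Minimum-Phase Filters.

## I. Introduction

Sensors that report to a fusion center over wireless links also reveal the hypothesis to anyone who intercepts those links. Nadendla and Varshney in [1] modeled the links as binary symmetric channels (BSCs) and maximized the FC's KL divergence under a tolerance on Eve's. They showed that, among memoryless binary quantizers, likelihood ratio tests are optimal against a noisier Eve. They also observed that a tolerance of zero leaves the FC blind. This raises the question of how close to zero the tolerance can be brought if the sensors use their bits in the best possible way.

Later work has improved the tradeoff in several directions. For example, Guo *et al.* in [2] studied the largest ratio of the two divergences, and obtained asymptotic perfect secrecy with a growing number of sensors and noiseless FC channels. Faour *et al.* in [3] allowed block coding, but protected the observations rather than the hypothesis. With a fixed number of sensors and noisy links, a stronger guarantee is available from wiretap coding: a sensor decides locally and sends its decision with the random binning scheme of Wyner [4]. The leakage then decays exponentially. Hayashi in [5] gave an achievable exponent, and Bastani Parizi *et al.* in [6] proved it exact for the i.i.d. ensemble. These results do not bound the exponent of the best code. Yang *et al.* in [7] proved converses for all codes, but these bound the message size, whereas our message is a single bit.

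In this paper, we keep the channels, the secrecy metric and the rate of one bit per observation of [1], and allow any randomized map from $n$ observations to $n$ bits. Define the increasing function $\Psi:[0,1]\to[0,2]$ by the cycloid

$$\Psi\Big(\frac{\omega+\sin\omega}{\pi}\Big)=1-\cos\omega,\qquad 0\le\omega\le\pi. \tag{1}$$

We show that, as $\rho_e-\rho_{fc}\to0$ with $\rho_e$ bounded away from $1/2$, the network passes from reliable to blind when the exponent of the tolerance crosses $(1+o(1))E_c$, where

$$E_c=\frac{2\rho_e}{1-\rho_e}\,\Psi\Big(1-\frac{\rho_{fc}}{\rho_e}\Big). \tag{2}$$

We also prove a converse for every fixed channel pair. We do not determine the exact exponent for a fixed pair with $\rho_{fc}>0$.

Both the converse and the construction rest on the delay of one minimum-phase filter, used through the classical Wiener–Hopf method [8]. Complex analysis has been applied to the inversion of bit noise in population recovery [9], [10]. Splitting a signed measure into two indistinguishable distributions is familiar from approximate degree [11]. Mixing a message-independent component into the encoder appears in [7, Theorem 10]. To our knowledge, the law (2), its converse and the construction that attains it are new.

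Section II states the problem. Section III treats identical sensors and channels, and Section IV treats the non-identical case. Section V concludes, and the longer proofs are in the appendices.

## II. System Model and Problem Formulation

Consider a fixed number $N$ of sensors. Sensor $i$ takes $n$ i.i.d. observations with law $p_{i,0}$ under $H_0$ and $p_{i,1}\ne p_{i,0}$ under $H_1$. Observations are conditionally independent across sensors.

A *block quantizer* maps the observations of a sensor to a word in $\{0,1\}^n$, using randomness private to that sensor. The word reaches the FC and Eve through memoryless BSCs with transition probabilities $\rho_{fc_i},\rho_{e_i}<1/2$. The design is public and there is no key.

Let $\mathcal D_{FC}$ and $\mathcal D_E$ be the KL divergences, from $H_0$ to $H_1$, of all $nN$ symbols received by the FC and by Eve. They are measured in nats and are not divided by $n$. We write TV for total variation distance.

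**Problem 1.** Impose the constraint $\mathcal D_E\le e^{-nE}$ for all large $n$.

1. Call $E$ *attainable* if some design meets the constraint while both error probabilities at the FC decay exponentially in $n$.
2. Call $E$ *blinding* if there is $c>0$ such that, for large $n$, every design that meets the constraint leaves a TV of at most $e^{-cn}$ between the FC's two laws.

Find the supremum $E_-$ of the attainable exponents and the infimum $E_+$ of the blinding exponents.

Clearly $E_-\le E_+$. For attainable $E$, the objective $\mathcal D_{FC}$ of [1] can grow linearly in $n$. For blinding $E$, the two error probabilities of every fusion rule sum to at least $1-e^{-cn}$. If the FC's channels are noisy, its log-likelihood ratio is $O(n)$, so $\mathcal D_{FC}$ then vanishes exponentially too.

Memoryless quantizers attain no positive exponent over noisy FC channels. Indeed, by Pinsker's inequality and the bound $D\le\chi^2$, an operating point $(x,y)$ gives Eve a divergence of at least $2(1-2\rho_e)^2(y-x)^2$ and the FC at most $(y-x)^2/(\rho_{fc}(1-\rho_{fc}))$.

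For a law $Q$ on $\{0,1\}^n$, let $QW_{fc}$ and $QW_e$ be the two output laws. The following lemma removes the observation model from the problem.

**Lemma 1.** *Let all sensors have the channel pair $(\rho_{fc},\rho_e)$.*

*(a) Suppose there is $c>0$ such that, for large $n$, $\mathrm{TV}(Q_0W_e,Q_1W_e)\le e^{-nE/2}$ implies $\mathrm{TV}(Q_0W_{fc},Q_1W_{fc})\le e^{-cn}$. Then $E$ is blinding.*

*(b) Suppose there are pairs $Q_0,Q_1$ that the FC distinguishes with exponentially small errors, with $\chi^2(Q_0W_e\|Q_1W_e)\le e^{-nE+o(n)}$. Then $E_-\ge E$, using one active, causal sensor.*

*Proof.* (a) KL divergence is additive over sensors, so each sensor contributes at most $e^{-nE}$. Apply Pinsker's inequality to each sensor and use the subadditivity of TV over products.

(b) All sensors but one send zeros. The active sensor sends zeros for $\lceil\delta n\rceil$ periods, and then makes a local decision $b\in\{0,1\}$ with exponentially small false-alarm and miss probabilities $x$ and $1-y$. In the remaining periods it sends a sample of $Q_b$.

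The two resulting laws differ by $(y-x)(Q_0-Q_1)$, and the law under $H_1$ dominates $yQ_1$. Hence $\mathcal D_E\le (y-x)^2\chi^2/y\le\chi^2$. Let $\delta\to0$. ∎

## III. Critical Exponent in the Presence of Identical Sensors and Channels

Throughout this section, $0\le\rho_{fc}<\rho_e<1/2$, and

$$\rho=\rho_e,\qquad \Delta=\rho-\rho_{fc},\qquad \sigma^2=\rho(1-\rho),\qquad\beta=1-2\rho .$$

The limit $n\to\infty$ is always taken first, with the channels fixed.

Eve's channel acts on the number of flipped bits as a causal low-pass filter, and the FC is ahead of her by $n\Delta$ flips. We compare this lead with the delay of a causal filter whose gain follows Eve's down to the permitted leakage and is flat afterwards.

For $\omega_0\in(0,\pi]$, put

$$\tau=\frac{\omega_0+\sin\omega_0}{\pi},\qquad \psi=1-\cos\omega_0=\Psi(\tau),\qquad w(\omega)=\min\{1-\cos\omega,\ \psi\}.$$

Then $\omega_0/\pi\le\tau\le\omega_0$ and $\omega_0^2/5\le\psi\le\omega_0^2/2$. Let $f$ be analytic in the unit disk, with $f(0)$ real and $\Re f$ equal to the Poisson integral of $w$. The filter is $e^{-Lf}$, and part (c) below says that its delay is $L\tau$.

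**Lemma 2.** *The following hold uniformly in $\omega_0$.*

*(a) For $\theta>0$, $\ 0\le\Re f(e^{-\theta+i\omega})\le\tau\sinh\theta+e^{-\theta}(1-\cos\omega)$.*

*(b) $|\Re f(e^{-\eta\omega_0+i\omega})-w(\omega)|\le\zeta(\eta)\,\omega_0^2$, where $\zeta(\eta)\to0$ as $\eta\downarrow0$.*

*(c) If $\Re\xi>0$ and $|\xi|\le\omega_0/4$, then $f(e^{-\xi})=\tau\xi-\xi^2/2+O(|\xi|^3/\omega_0)$.*

*Proof.* See Appendix A. ∎

The next lemma shows that a lead shorter than this delay is of no use to the FC.

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $0\le d\le(1-\varepsilon)\tau$, $L>0$ and $M\ge1$. Let $K$ and $Y$ be analytic near the closed unit disk, and let $X$ be continuous on the unit circle. Suppose that at $z=e^{i\omega}$,*

$$|X|\le Me^{-Lw},\qquad |KX|\le Me^{-L(1-d)w},\qquad |X-Y|\le Me^{-L\psi}.$$

*Suppose also that $|K(z)|\le Me^{Ld\,\Re(1-z)}$ whenever $|z|\le1$ and $|1-z|\le\omega_0$. Then*

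$$\Big|\frac1{2\pi}\int_{-\pi}^{\pi}(KX)(e^{i\omega})\,d\omega\Big|\le3M^2e^{-c_\varepsilon L\omega_0^2}.$$

*Proof.* Let $\omega_1=\delta\omega_0$, where $\delta\le\varepsilon/4$ will depend only on $\varepsilon$. Since $1-d\ge\varepsilon$, the range $|\omega|\ge\omega_1$ contributes at most $Me^{-\varepsilon L\omega_1^2/5}$. On the remaining arc, replacing $X$ by $Y$ costs at most $M^2e^{-L(\psi-\omega_1^2/2)}\le M^2e^{-L\omega_0^2/6}$.

On the circle, $|Y|\le2Me^{-Lw}$. The maximum principle for $Ye^{Lf}$ therefore gives $|Y|\le2Me^{-L\Re f}$ in the disk.

Write $z=e^{-\xi}$, and move the integral of $KY$ to the semicircle $|\xi|=\omega_1$, $u=\Re\xi\ge0$. There, Lemma 2(c) gives

$$\Re[f(z)-d(1-z)]=(\tau-d)u+(1-d)\Big(\frac{\omega_1^2}{2}-u^2\Big)+O(\delta\omega_1^2).$$

Since $u\le\omega_1\le\varepsilon\tau\le\tau-d$, this is at least $\varepsilon\omega_1^2/4$ for small $\delta$. The semicircle thus contributes at most $M^2e^{-\varepsilon L\omega_1^2/4}$. ∎

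We first apply Lemma 3 to an arbitrary channel pair.

**Proposition 1.** *Let $\lambda_e=-\frac12\ln(1-2\rho_e)$ and $\lambda_{fc}=-\frac12\ln(1-2\rho_{fc})$. Then*

$$E_+\le2\lambda_e\,\Psi(1-\lambda_{fc}/\lambda_e). \tag{3}$$

*If $\rho_{fc}=0$, then $E_-=E_+=2\ln(1/\beta)$, which equals the right side of (3).*

*Proof.* Assume first that $\rho_{fc}>0$. Put $d=1-\lambda_{fc}/\lambda_e<1$ and $L=n\lambda_e$, and fix any $\tau\in(d,1]$. Suppose that Eve's TV is at most $e^{-L\psi}$.

Let $\Pi$ flip one uniformly chosen coordinate. A Poisson number of applications of $\Pi$, with mean $n\lambda$, is exactly the memoryless BSC with transition probability $(1-e^{-2\lambda})/2$. For a decision region $\mathcal A$, set

$$a_k=(Q_0-Q_1)\Pi^k(\mathcal A),\qquad a(z)=\sum_{k\ge0}a_kz^{-k}.$$

The FC's advantage $(Q_0-Q_1)W_{fc}(\mathcal A)$ is the constant term of $e^{L(1-d)(z-1)}a(z)$. For $j\ge0$, the coefficient of $z^{-j}$ in $e^{L(z-1)}a(z)$ is $(Q_0-Q_1)W_e\Pi^j(\mathcal A)$. By data processing, its modulus is at most $e^{-L\psi}$.

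Let $R=1+1/n$, so that $\sum_{k\ge0}R^{-k}=n+1$. Take

$$X(z)=e^{L(Rz-1)}a(Rz),\qquad K(z)=e^{Ld(1-Rz)},$$

and let $Y$ be the part of the Laurent series of $X$ with positive powers, which is entire. The hypotheses of Lemma 3 hold with $M=(n+1)e^{\lambda_e}$ and $\varepsilon=1-d/\tau$. The advantage is therefore exponentially small, uniformly in $Q_0$, $Q_1$ and $\mathcal A$. By Lemma 1(a), $2\lambda_e\Psi(\tau)$ is blinding. Let $\tau\downarrow d$.

Now let $\rho_{fc}=0$. The inverse of Eve's $2\times2$ channel matrix has absolute row sums $1/\beta$. Hence $\mathrm{TV}(Q_0,Q_1)\le\beta^{-n}\,\mathrm{TV}(Q_0W_e,Q_1W_e)$, which gives the upper bound. For the lower bound, use the parity code of [4], with $Q_0$ and $Q_1$ uniform on the even and the odd words. It has $\chi^2\le4\beta^{2n}/(1-\beta^n)$. ∎

When $\rho_e$ stays away from zero, counting distinct flipped positions gives a sharper bound.

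**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and a compact subset of $(0,1/2)$. For $\rho_e$ in this set and all sufficiently small $\Delta$,*

$$E_+\le2\sigma^2\,\Psi\Big(\frac{\Delta}{(1-\varepsilon)\sigma^2}\Big).$$

*Proof.* See Appendix B. ∎

### A. Algorithm to Construct the Quantizer

Let $\mathsf S_j$ be the uniform law on words of weight $j$, let $\mathsf U$ be the uniform law on all words, and let $*$ denote convolution modulo 2. Define

$$A(z)=(1-\rho+\rho z)^n,\qquad B(z)=\frac{\rho+(1-\rho)z}{1-\rho+\rho z},\qquad F_j=AB^j .$$

If $[z^k]$ extracts the coefficient of $z^k$, then

$$\mathsf S_jW_e=\sum_k\big([z^k]F_j\big)\,\mathsf S_k,\qquad0\le j\le n. \tag{4}$$

Fix $\rho_0<1/2$ and $\varepsilon\in(0,1/8)$, and assume $\rho\le\rho_0$. "Small $\Delta$" will mean small in terms of these two constants only. Put

$$L=n\sigma^2,\qquad\tau=(1-3\varepsilon)\Delta/\sigma^2,\qquad s=\Delta^{1/3},$$

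$$j_0=\lfloor sn\rfloor,\qquad m=n\rho+\beta j_0,\qquad k_0=\lfloor m-(1+\varepsilon)\tau L\rfloor .$$

Since $\Delta/\sigma^2\le1+2\Delta$, we have $\tau<1$ for small $\Delta$. This value of $\tau$ determines $\omega_0$ and $\psi$.

Under $H_0$ the sensor will usually send a codeword with $j_0$ bits flipped, and under $H_1$ a uniform word. Eve could tell these apart on the rare occasions when she lands within distance $k_0$ of the codeword. The following lemma cancels that event with an exponentially small signed correction.

**Lemma 4.** *Let $J=\{j:|j-j_0|\le sn/2\}$. For small $\Delta$ there are real numbers $\nu_j$, $j\in J$, such that $\sum_J|\nu_j|$ is exponentially small in $n$ and the coefficients $g_k=[z^k](F_{j_0}-\sum_J\nu_jF_j)$ satisfy*

$$\max_{k<k_0}|g_k|\le e^{-(1-2\varepsilon)^2L\psi+O(1)}\qquad(n\to\infty).$$

*Proof.* See Appendix C. ∎

Let $h$ be the binary entropy function, and let $p_l=\rho_{fc}+(1-2\rho_{fc})s+l\varepsilon\Delta/3$. Since $m=np_0+n\Delta(1-2s)+O(1)$ and $(1+\varepsilon)\tau L\le(1-2\varepsilon)n\Delta$, we have $np_3\le k_0\le n/2$ for small $\Delta$ and large $n$. The design is as follows.

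1. Draw $M_c=\lceil2^ne^{-nh(p_2)}\rceil$ independent uniform codewords, and let $\mathsf C$ be their empirical law.
2. Let $\bar{\mathsf S}=\frac1{n+1}\sum_{j=0}^n\mathsf S_j$, $\gamma=e^{-\varepsilon L\psi}$ and $\nu_j^\pm=\max\{\pm\nu_j,0\}$. With $Z=1+\gamma+\sum\nu_j^-$, define probability laws $Q_0,Q_1$ by

$$ZQ_0=\mathsf C*\Big(\mathsf S_{j_0}+\sum\nu_j^-\mathsf S_j+\gamma\bar{\mathsf S}\Big),$$

$$ZQ_1=\Big(1-\sum\nu_j\Big)\mathsf U+\mathsf C*\Big(\sum\nu_j^+\mathsf S_j+\gamma\bar{\mathsf S}\Big).$$

3. The FC declares $H_0$ exactly when its word is within distance $np_1$ of a codeword.

**Proposition 3.** *For $\rho\le\rho_0$ and small $\Delta$,*

$$E_-\ge\big(2(1-2\varepsilon)^2-\varepsilon\big)\,\sigma^2\,\Psi\big((1-3\varepsilon)\Delta/\sigma^2\big).$$

*Proof.* We first check reliability, which holds for every codebook. Up to exponentially small mass, $Q_0$ is $\mathsf C*\mathsf S_{j_0}$ and $Q_1$ is $\mathsf U$. In the first case, the FC's distance from the chosen codeword has mean $np_0+O(1)$, so Hoeffding's inequality makes false alarms exponentially rare. In the second case, the miss probability is at most $M_c2^{-n}e^{nh(p_1)}$, which is exponentially small.

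We next bound Eve's divergence. Let $q_k=\frac1{n+1}\sum_{j=0}^n[z^k]F_j$ and $\mathsf X_k=\mathsf C*\mathsf S_k$. By (4), for large $n$,

$$Z(Q_0-Q_1)W_e=\sum_kg_k(\mathsf X_k-\mathsf U),\qquad ZQ_1W_e\ge\tfrac12\mathsf U+\gamma\sum_kq_k\mathsf X_k .$$

For a signed measure $\mu$, put $\|\mu\|^2=\sum_{\mathbf v}\mu(\mathbf v)^2/(ZQ_1W_e)(\mathbf v)$. Since $Z\ge1$, we have $\chi^2\le\|\sum_kg_k(\mathsf X_k-\mathsf U)\|^2$.

Let $I=\{k<k_0\}\cup\{k>n/2\}$ and $\Sigma=\sum_Ig_k^2/q_k$. The pointwise Cauchy–Schwarz inequality $(\sum g_k\mathsf X_k)^2\le(\sum g_k^2\mathsf X_k/q_k)(\sum q_k\mathsf X_k)$ and the bound $(\sum_Ig_k)^2\le\Sigma$ give

$$\Big\|\sum_Ig_k\mathsf X_k\Big\|^2\le\frac{\Sigma}{\gamma},\qquad\Big\|\sum_Ig_k\mathsf U\Big\|^2\le2\Sigma. \tag{5}$$

We bound $\Sigma$ in two ranges.

- *Range $n\rho\le k<k_0$.* Some i.i.d. input makes Eve's weight $\mathrm{Bin}(n,k/n)$. This input is a mixture of the $\mathsf S_j$, so $q_k\ge(n+1)^{-2}$. Lemma 4 bounds $g_k$.
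- *Range $k<n\rho$ or $k>n/2$.* We always have $|g_k|\le2(n+1)q_k$. For $j\in J$, the mean $n\rho+\beta j$ lies at least $\beta sn/3$ from this range. By Hoeffding's inequality, the range contributes at most $8(n+1)e^{-2n\beta^2s^2/9}$.

Since $\sigma^2\psi\le5\sigma^2\tau^2\le5\Delta\tau$ and $s^2=\Delta^{2/3}$, the second contribution is negligible for small $\Delta$. Hence

$$\Sigma\le e^{-2(1-2\varepsilon)^2L\psi+o(n)}. \tag{6}$$

For $k\notin I$, we average over the codebook. The codewords are independent, $\mathbb E\,\mathsf X_k=\mathsf U$, and $\sum|g_k|\le2$. Therefore

$$\mathbb E\Big\|\sum_{k\notin I}g_k(\mathsf X_k-\mathsf U)\Big\|^2\le\frac{2^{n+1}}{M_c}\sum_{k\notin I}\frac{g_k^2}{\binom nk}\le8(n+1)\,e^{-n\varepsilon\Delta h'(p_3)/3}. \tag{7}$$

Here $p_3\le\rho+s$, and $h'(p_3)/\tau\to\infty$ uniformly as $\Delta\to0$. Indeed, if $\rho\le\sqrt\Delta$, then $h'(p_3)\to\infty$. Otherwise $\tau\le2\sqrt\Delta$ and $h'(p_3)$ is bounded away from zero. As $L\psi\le5n\Delta\tau$, the right side of (7) is at most $8(n+1)e^{-2L\psi}$ for small $\Delta$.

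Fix a codebook that is no worse than this average. By (5)–(7) and the triangle inequality, $\chi^2\le e^{-(2(1-2\varepsilon)^2-\varepsilon)L\psi+o(n)}$. Lemma 1(b) completes the proof. ∎

The three propositions together give our main result.

**Theorem 1.** *Fix $\rho_0<1/2$, and let $E_c$ be given by (2). As $\Delta\to0$, uniformly over $0\le\rho_{fc}<\rho_e\le\rho_0$,*

$$E_-=(1+o(1))E_c\qquad\text{and}\qquad E_+=(1+o(1))E_c .$$

*Proof.* By (1), $\varphi(d)=\Psi(d)/d^2$ extends to a positive continuous function on $[0,1]$, with $\varphi(0)=\pi^2/8$. For $d\in(0,1]$,

$$\frac{2\sigma^2\Psi(d)}{E_c}=\Big(\frac{d\,\sigma^2}{\Delta}\Big)^2\frac{\varphi(d)}{\varphi(\Delta/\rho)}, \tag{8}$$

and $\Delta/\sigma^2-\Delta/\rho=\Delta/(1-\rho)\to0$. Proposition 3, followed by $\varepsilon\to0$, thus gives $\liminf E_-/E_c\ge1$.

For the upper bound, it suffices to consider sequences along which $\rho$ converges. If the limit is positive, use Proposition 2 and (8), and let $\varepsilon\to0$. If the limit is zero, then $\lambda_e\sim\sigma^2$ and $1-\lambda_{fc}/\lambda_e\sim\Delta/\sigma^2$, so Proposition 1 and (8) apply. In both cases $\limsup E_+/E_c\le1$. Finally, $E_-\le E_+$. ∎

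### B. Illustrative Example

For the channels $\rho_{fc}=0$ and $\rho_e=0.1$ used in [1], Proposition 1 gives $E_-=E_+\approx0.446$, while (2) gives $0.444$.

For noisy FC channels, we compare with random binning using uniform i.i.d. codewords. Its leakage is measured by mutual information, which for a binary hypothesis is at most $\mathcal D_E$. By [6, Theorem 4], at the largest decodable binning rate $\ln2-h(\rho_{fc})$, its exponent satisfies

$$E_{rb}\le D(q\|\rho)+\big[h(q)+D(q\|\rho)-h(\rho_{fc})\big]^+\qquad\text{for all }q\in[0,1],$$

where $D(\cdot\|\cdot)$ is the binary divergence.

The bracket vanishes at $q=\rho_{fc}-D(\rho_{fc}\|\rho)/h'(\rho)$. In the limit of Theorem 1 this is $\rho_{fc}-o(\Delta)$, because $D(\rho_{fc}\|\rho)\le\Delta^2/\sigma^2$. So, if $\rho_{fc}/\rho_e$ stays bounded away from zero, then $E_{rb}\le(1+o(1))D(\rho_{fc}\|\rho_e)$.

For fixed $\rho_e$ and $\Delta\to0$, we obtain

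$$E_\pm\sim\frac{\pi^2\Delta^2}{4\sigma^2},\qquad E_{rb}\le(1+o(1))\frac{\Delta^2}{2\sigma^2},$$

an asymptotic gain of at least $\pi^2/2$. For $\rho_e\to0$ with $\rho_{fc}=r\rho_e$, the limits are as follows, rounded.

| $r$ | $E_\pm/\rho_e\to2\Psi(1-r)$ | $D(\rho_{fc}\Vert\rho_e)/\rho_e\to1-r+r\ln r$ | Ratio |
|---|---|---|---|
| 0.1 | 2.59 | 0.670 | 3.9 |
| 0.5 | 0.653 | 0.153 | 4.3 |
| 0.9 | 0.0247 | 0.00518 | 4.8 |

### C. Discussion

Our construction uses an exponentially large codebook, and the FC's error exponents are positive but small. The following claim shows that a large miss exponent rules out any gain over $D(\rho_{fc}\|\rho_e)$.

**Claim 1.** *Let $N=1$ and $\rho_{fc}>0$. Put $D_1=D(\rho_{fc}\|\rho_e)$ and $D_2=\ln\big(\frac{\rho_e^2}{\rho_{fc}}+\frac{(1-\rho_e)^2}{1-\rho_{fc}}\big)$. If the FC's false-alarm probability tends to zero and its miss exponent exceeds $2D_1+D_2$, then $\mathcal D_E\ge e^{-nD_1-o(n)}$.*

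*Proof.* Let Eve apply the FC's rule, and let $P$ and $P'$ be the probabilities that she declares $H_0$ under $H_0$ and $H_1$, respectively. Changing measure on noise patterns of weight $n\rho_{fc}+o(n)$ gives $P\ge e^{-nD_1-o(n)}$. By Cauchy–Schwarz, $P'^2$ is at most $e^{nD_2}$ times the FC's miss probability, so $P'=o(P)$. Hence $\mathcal D_E\ge P\ln(P/P')-P\ge P$ for large $n$. ∎

## IV. Critical Exponent in the Presence of Non-Identical Sensors and Channels

In [1], non-identical sensors lead to the problem of dividing the tolerance among them. In the regime of Theorem 1, it is asymptotically optimal to give all of it to one sensor.

**Theorem 2.** *Suppose that all $\rho_{e_i}\le\rho_0<1/2$ and that $\mathcal I=\{i:\rho_{fc_i}<\rho_{e_i}\}$ is nonempty. Let $E_{c,i}$ be the value of (2) for sensor $i$. As $\max_{i\in\mathcal I}(\rho_{e_i}-\rho_{fc_i})\to0$, both $E_-$ and $E_+$ equal $(1+o(1))\max_{i\in\mathcal I}E_{c,i}$.*

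*Proof.* For the lower bound, activate only a maximizing sensor and apply Theorem 1.

For the upper bound, each sensor must meet the tolerance separately, and the FC's TV is at most the sum of the sensors' TVs. So an exponent that is blinding for each sensor alone is blinding for the network. Theorem 1 covers $i\in\mathcal I$. For $i\notin\mathcal I$, the FC's channel is a degraded version of Eve's, so every $E>0$ is blinding by Pinsker's inequality. ∎

The ranking of the sensors therefore depends only on their channels, however weak their observations may be.

## V. Conclusion

We studied how far the secrecy tolerance of [1] can be reduced by arbitrary keyless block quantizers. We bounded its exponent for every pair of BSCs with a noisier Eve, and found it exactly for ideal FC channels. For a vanishing noise advantage, with $\rho_e$ bounded away from $1/2$, we proved that the cycloid law (2) is asymptotically exact. The exact exponent for a fixed noisy pair, and efficient constructions that approach (2), remain open.

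## Appendix A: Estimates for the Filter and the Generating Functions

*Proof of Lemma 2.* Since $w$ is even, the Schwarz integral formula reads

$$f(e^{-\xi})=\frac{\sinh\xi}{2\pi}\int_{-\pi}^{\pi}\frac{w(u)\,du}{\cosh\xi-\cos u}.$$

Moreover,

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{w(u)\,du}{1-\cos u}=\frac{\omega_0+\psi\cot(\omega_0/2)}{\pi}=\tau .$$

Let $\tilde w(u)=1-\cos u-w(u)$. The same formula with $\tilde w$ in place of $w$ represents $1-z-f(z)$.

(a) Nonnegativity follows from $w\ge0$, and the two displays give $f(e^{-\theta})\le\tau\sinh\theta$. On $[-\pi,\pi]$, $\tilde w$ is nondecreasing in $|u|$ and the Poisson kernel is decreasing in $|u|$. Hence $\Re(1-z-f(z))$ is minimized on $|z|=e^{-\theta}$ at $z=e^{-\theta}$. Rearranging gives the upper bound.

(b) The Poisson integral equals $\mathbb E\,w(\omega+\eta\omega_0T)$, where $T$ is standard Cauchy. Since $w$ is $\omega_0$-Lipschitz and $0\le w\le\omega_0^2$, we may take $\zeta(\eta)=\mathbb E\min\{\eta|T|,1\}$.

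(c) The function $\tilde w$ vanishes for $|u|\le\omega_0$ and is at most $u^2/2$. For $|u|\ge\omega_0\ge4|\xi|$,

$$\frac1{\cosh\xi-\cos u}=\frac1{1-\cos u}+O(|\xi|^2/u^4).$$

Thus $1-e^{-\xi}-f(e^{-\xi})=(1-\tau)\sinh\xi+O(|\xi|^3/\omega_0)$, and Taylor expansion finishes the proof. ∎

**Lemma A.1.** *Let $L=n\sigma^2$, $0\le j\le n$, $m_j=n\rho+\beta j$, $|t|\le1$ and $|\omega|\le\pi$.*

*(i) $\ln|F_j(e^{t+i\omega})|\le m_jt+Lt^2-Le^{-|t|}(1-\cos\omega)$.*

*(ii) If $e^{|t|}\le1+\beta^2/2$, then $\ln|F_j(e^{t+i\omega})|\ge m_jt-2L\omega^2/\beta^2$.*

*(iii) For $t>0$, $|B|\le e^{-\beta t/2}$ on $|z|=e^{-t}$, and $|B|\ge e^{\beta t/2}$ on $|z|=e^t$.*

*Proof.* $F_j$ is a product of $n$ factors $1-p+pz$ with $p(1-p)=\sigma^2$. With $r=e^t$, each satisfies

$$|1-p+pre^{i\omega}|^2=(1-p+pr)^2(1-x),\qquad x=\frac{2\sigma^2r(1-\cos\omega)}{(1-p+pr)^2},$$

where $r/(1-p+pr)^2\in[e^{-|t|},e^{|t|}]$. Jensen's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give $m_jt\le\ln F_j(r)\le m_jt+Lt^2$.

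Part (i) now follows from $\ln(1-x)\le-x$. In part (ii) we have $x\le(1-\beta^2)e^{|t|}\le1-\beta^2/2$, so $\ln(1-x)\ge-2x/\beta^2$.

For (iii), $B$ is an automorphism of the unit disk. Its largest modulus on $|z|=e^{-t}$ is

$$B(e^{-t})=\frac{1-\beta\tanh(t/2)}{1+\beta\tanh(t/2)}\le e^{-\beta t/2}.$$

The second bound follows from $B(1/z)=1/B(z)$. ∎

## Appendix B: Proof for Proposition 2

Put $L=n\sigma^2$, $d=\Delta/\sigma^2$ and $\tau=d/(1-\varepsilon)$. Then $\omega_0$ is of order $\Delta$ and $L\psi$ is of order $n\Delta^2$. Suppose that Eve's TV is at most $e^{-L\psi}$.

For a decision region $\mathcal A$, define

$$a_k=\big((Q_0-Q_1)*\mathsf S_k\big)(\mathcal A),\qquad a(z)=\sum_{n(\rho-\sqrt\Delta)\le k\le n}a_kz^{-k},$$

and let $A_{fc}(z)=(1-\rho_{fc}+\rho_{fc}z)^n$. Under the distributions generated by $A_{fc}$ and by $F_0,\dots,F_n$, the omitted values of $k$ have probability at most $e^{-2n(\sqrt\Delta-\Delta)^2}$. For small $\Delta$ this is at most $e^{-L\psi}$.

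Consequently, the FC's advantage is within $e^{-L\psi}$ of the constant term of $A_{fc}\,a$. Also, by (4) and data processing, the numbers

$$b_j=\frac1{2\pi i}\oint_{|z|=1}A\,a\,B^j\,\frac{dz}{z}$$

satisfy $|b_j|\le2e^{-L\psi}$ for $0\le j\le n$. Trivially, $|b_j|\le n+1$ for all $j$.

Expand $Aa/(zB')$ on the unit circle in powers of $B$. The coefficient of $B^{-j-1}$ is $b_j$. Therefore

$$Y_0=Aa-zB'\sum_{j\ge0}b_jB^{-j-1}$$

extends analytically to $|z|<(1-\rho)/\rho$.

Let $t=\Delta^{7/4}$ and $R=e^t$, and take

$$X(z)=(Aa)(Rz),\qquad Y(z)=Y_0(Rz),\qquad K(z)=(A_{fc}/A)(Rz).$$

We verify the hypotheses of Lemma 3.

1. On the unit circle, Lemma A.1(iii) gives $|X-Y|\le e^{o(n)}(e^{-L\psi}+e^{-n\beta t/2})$. This is at most $e^{-L\psi+o(n)}$ for small $\Delta$.
2. On $|z|=R$ we have $|a|\le(n+1)e^{-nt(\rho-\sqrt\Delta)}$. Lemma A.1(i) then gives $|X|\le(n+1)e^{-Lw+O(n\Delta^{9/4})}$.
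3. The same estimate applied to $A_{fc}$, together with $\rho_{fc}(1-\rho_{fc})\ge(1-d)\sigma^2$, gives $|KX|\le(n+1)e^{-L(1-d)w+O(n\Delta^{9/4})}$.
4. For $|1-z|\le\omega_0$,

$$\ln K(z)=n\int_{\rho_{fc}}^{\rho}\frac{(1-Rz)\,dp}{1-p(1-Rz)}=Ld(1-z)+O(n\Delta^{11/4}).$$

Thus Lemma 3 applies with $\ln M=O(n\Delta^{9/4})+o(n)$. Since $c_\varepsilon L\omega_0^2$ is of order $n\Delta^2$, the advantage is exponentially small once $\Delta$ is small. By Lemma 1(a), $2\sigma^2\psi$ is blinding. ∎

## Appendix C: Proof for Lemma 4

Write $F=F_{j_0}$. The symbol $\lesssim$ hides factors independent of $n$, and $C$ denotes constants that depend only on $\varepsilon$ and $\rho_0$.

Let $\theta=\varepsilon\tau/8$, so that $\theta\ge\varepsilon\omega_0/(8\pi)$. Choose $\eta=\eta(\varepsilon,\rho_0)>0$ so small that

$$\eta\omega_0\le\varepsilon\theta/8,\qquad\zeta(\eta)\omega_0^2\le\theta^2,\qquad e^{\eta\omega_0}\le1+\beta^2/2 .$$

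Define $\Theta(z)=\exp(-Lf(e^{-\eta\omega_0}z))$. In the disk $|z|<e^{\eta\omega_0}$, it is analytic, has no zeros, and satisfies $|\Theta|\le1$. On the unit circle, Lemma 2(b) gives $|\Theta|\le e^{-Lw+L\theta^2}$.

*Step 1: The anticausal part is small.* Let $G=F/(z^{k_0}\Theta)$. On $|z|=e^{-\theta}$, apply Lemma A.1(i) and Lemma 2(a). The terms in $1-\cos\omega$ have a nonpositive sum, and $m-k_0\ge(1+\varepsilon)\tau L$. Hence

$$\frac{\ln|G|}{L}\le-(1+\varepsilon)\tau\theta+\theta^2+\tau\sinh(\theta+\eta\omega_0)\le-4\theta^2 .$$

The last step uses $\varepsilon\tau\theta=8\theta^2$ and $\tau\sinh(\theta+\eta\omega_0)\le\tau\theta+3\theta^2$.

Split the Laurent series as $G=G_++G_-$, where $G_-$ contains the finitely many negative powers. Cauchy's estimates give

$$|G_-(z)|\lesssim e^{-4L\theta^2}\qquad\text{for }|z|\ge e^{-\theta/2}. \tag{9}$$

*Step 2: Eve's channel is inverted on the passband.* Let $T$ be a centered Gaussian with variance $v=\varepsilon^2\beta^2/(4L)$, and put

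$$\Lambda(e^{i\omega})=\Pr\big\{\omega+T\in[-(1-\varepsilon)\omega_0,(1-\varepsilon)\omega_0]+2\pi\mathbb Z\big\}.$$

The Gaussian integral extends $\Lambda$ analytically to $z\ne0$, with $|\Lambda(e^{t+i\omega})|\le e^{t^2/(2v)}\Lambda(e^{i\omega})$. Gaussian tail bounds give

$$\Lambda\le2e^{-2L\omega^2/\beta^2}\quad(\omega_0\le|\omega|\le\pi),\qquad 1-\Lambda\le2e^{-L\psi}\quad(|\omega|\le(1-2\varepsilon)\omega_0). \tag{10}$$

Define $V=z^{k_0}G_-\Lambda\Theta/A$. We bound it on the unit circle. For $|\omega|\ge\omega_0$, (10) and Lemma A.1(ii) give $\Lambda/|A|\le2$. For $|\omega|\le\omega_0$ and small $\Delta$,

$$-\ln|A|=-\frac n2\ln(1-2\sigma^2w)\le Lw+CL\sigma^2\psi^2\le Lw+L\theta^2,$$

because $\sigma^2\psi\le5\Delta$ and $\psi\le C\theta^2$. With (9), these bounds give

$$|V|\lesssim e^{-2L\theta^2}\qquad\text{on }|z|=1. \tag{11}$$

By construction,

$$F-AV=z^{k_0}\Theta G_++z^{k_0}(1-\Lambda)\Theta G_- . \tag{12}$$

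The first term contains no power of $z$ below $k_0$. The second is $\lesssim e^{-(1-2\varepsilon)^2L\psi}$ on the unit circle. For $|\omega|\le(1-2\varepsilon)\omega_0$, this follows from (9) and (10). Elsewhere it follows from (9) and the bound on $\Theta$, since concavity of the sine gives $w\ge(1-2\varepsilon)^2\psi$ there.

*Step 3: The correction is truncated.* On the unit circle, expand

$$V=\sum_{j\in\mathbb Z}\nu_jB^j,\qquad\nu_j=\frac1{2\pi i}\oint VB^{-j-1}B'\,dz .$$

The $\nu_j$ are real, since $V$ and $B$ commute with complex conjugation. By (11), $\sum_J|\nu_j|\lesssim ne^{-2L\theta^2}$, which is exponentially small.

Let $t=\eta\omega_0/2$. The integrand is analytic in the annulus $e^{-t}\le|z|\le e^t$. On its two boundary circles, (9), (10) and Lemma A.1(ii) give

$$|VB^{-j_0}|=\Big|\frac{z^{k_0}G_-\Lambda\Theta}{F}\Big|\lesssim\exp\Big((m-k_0)t+\frac{t^2}{2v}+\frac{2L\omega_0^2}{\beta^2}\Big)\lesssim e^{CL\omega_0^2}.$$

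Move the contour to the inner circle when $j<j_0$, and to the outer circle when $j>j_0$. Lemma A.1(iii) yields

$$\sum_{j\notin J}|\nu_j|\lesssim\exp\big(CL\omega_0^2-\beta\eta\omega_0sn/8\big)\le e^{-L\psi}$$

for small $\Delta$, because $L\omega_0\le\pi n\Delta$ and $s=\Delta^{1/3}$.

Since $|A|\le1$ and $|B|=1$ on the unit circle, $F-\sum_J\nu_jF_j$ differs there from (12) by $\lesssim e^{-L\psi}$. Taking the coefficient of $z^k$ for $k<k_0$ proves the lemma. ∎
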